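# Hardness of Learning by Arbitrary Formulae, from Worst-Case Hardness of Satisfiability and of the Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning when the learner may output any Boolean formula that it has time to write down. Our learning results use two worst-case assumptions, which are not known to imply that one-way functions exist. The first is that satisfiability of formulae requires randomized time exponential in the number of variables. The second is that the determinant over $\mathbb F_2$ requires formulae of superpolynomial size.

- Under these assumptions, no polynomial-time algorithm learns sparse polynomials over $\mathbb F_2$ (XORs of terms) by formulae, even weakly. Hence formulae, threshold circuits of constant depth at least 3, and constant-depth ReLU networks with at least two hidden layers are not properly learnable, however large the polynomial size of the hypothesis. Learning sparse polynomials of degree $k$ by formulae takes time $n^{\Theta(k)}$.
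- If the determinant requires threshold circuits of size $2^{r^{\Omega(1)}}$ at each constant depth, then properly learning $\mathsf{TC}^0$ in polynomial time puts $\mathsf{NP}$ in randomized subexponential time.
- If the first assumption holds and the weak rank principle requires Frege proofs of superpolynomial size, then Frege is not automatizable.

The learning results come from a witness encryption scheme. Its decryption function is a sparse polynomial, and any hypothesis that breaks it can be used to compute determinants in the worst case.

## 1 Introduction

Negative results in PAC learning come in two kinds. The first kind allows any hypothesis, but rests on assumptions strong enough to support cryptography. The second kind rests on the hardness of a problem such as satisfiability, but restricts the hypothesis. Alekhnovich, Braverman, Feldman, Klivans and Pitassi [ABFKP05] set out to loosen these restrictions. They removed the bound on the size of the hypothesis, and they allowed it to be an OR of thresholds when the target is a DNF formula.

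A basic obstacle stands in the way of continuing this program. A reduction of the usual type must show that on a "no" instance every accurate hypothesis is large, and this is a circuit lower bound. No superpolynomial lower bounds for explicit functions are known for formulae or for constant-depth neural networks. One may assume such a lower bound, but the assumption then concerns one fixed function. The reduction needs a lower bound for the distribution built from every unsatisfiable instance, although the same construction is easy on every satisfiable one.

We show that a worst-case lower bound for one function, the determinant, is enough. If satisfiability is hard, then an efficient learner for sparse polynomials must use hypotheses that are, in effect, able to perform Gaussian elimination.

### 1.1 Previous Work

Pitt and Valiant [PV88] proved $\mathsf{NP}$-hardness results in which the hypothesis is about as small as the target. Results that allow every polynomial size are known for weak hypothesis classes. These include finite automata [PW93], decision trees and ORs of thresholds [ABFKP05], and DNF formulae when the target is a junta [KST23]. Cavalar, de Rezende, Gray and Santhanam [CdRGS26] recently treated monotone circuits. The last two results assume the Exponential Time Hypothesis. Hirahara [Hir22] obtained $\mathsf{NP}$-hardness for general programs as hypotheses, provided that they exceed the size of the target by only a subpolynomial factor.

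Under cryptographic assumptions, formulae and constant-depth threshold circuits cannot be learned by any hypothesis [KV94]. The same holds for sparse polynomials under subexponential hardness of Learning with Errors [Var26], which follows from worst-case assumptions about lattices. Applebaum, Barak and Xiao [ABX08] showed that broad classes of reductions cannot base such representation-independent results on $\mathsf{NP}$-hardness without major consequences for complexity theory or cryptography. We know of no earlier result that rules out properly learning formulae or $\mathsf{TC}^0$, with hypotheses of unrestricted polynomial size, from general worst-case separations such as ours.

The situation for proof search is similar. Automatizing Resolution is $\mathsf{NP}$-hard [AM20], whereas the known result for Frege assumes that factoring is hard [BPR00]. Arteche [Art26] showed that automatizing constant-depth Frege gives subexponential algorithms for CNF satisfiability, provided that the weak pigeonhole principle is hard for that system.

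### 1.2 Our Results

#### 1.2.1 The Assumptions

A *$k$-block formula* $\Phi$ has variables $a_1,\dots,a_k$ ranging over $[q]$. It is a binary tree of AND and OR gates, and each leaf $\ell$ is a test "$a_{i(\ell)}\in A_\ell$" for a given set $A_\ell\subseteq[q]$. If $\Phi$ has $m$ leaves, we put $N=\max\{m,q\}$. The problem $k$-Block-SAT asks whether $\Phi$ is satisfiable.

> **(S)** There is no constant $c$ such that, for every fixed $k$, $k$-Block-SAT is solvable in randomized time $O(N^c)$.

This is a form of the assumption $\mathsf{W[SAT]}\neq\mathsf{FPT}$. It follows from the same statement for $k$-Clique or for $k$-Hitting Set. It also follows from the next assumption (see Proposition 5).

> **(S⁺)** For some $\delta>0$, no randomized algorithm decides satisfiability of Boolean formulae with $\nu$ variables and size $m$ in time $2^{\delta\nu}m^{O(1)}$.

The size $m$ is unrestricted here. The subexponential algorithms recently announced for bounded-width CNF are not known to extend even to general CNF [Art26].

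Let $\det_r$ be the determinant of an $r\times r$ matrix over $\mathbb F_2$.

> **(D)** For every constant $C$ and all sufficiently large $r$, $\det_r$ has no Boolean formula of size $r^C$.

This is the almost-everywhere form of $\oplus\mathsf L\not\subseteq\mathsf{NC}^1/\mathrm{poly}$.

#### 1.2.2 Hardness for Learning by Formulae

Let $\mathcal P_k$ be the class of polynomials over $\mathbb F_2$ with $n$ variables, degree at most $k$, and at most $n$ monomials. We call the members of $\bigcup_k\mathcal P_k$ *sparse polynomials*.

**Theorem 1** *Assume (S) and (D). Then no polynomial-time algorithm weakly learns sparse polynomials by Boolean formulae. The same holds when the hypotheses are $\mathsf{AC}^0[p]$ circuits, threshold circuits or ReLU networks of any fixed depth.*

*Consequently, none of the following classes is properly learnable in polynomial time: Boolean formulae, threshold circuits of any fixed depth at least 3, and ReLU networks with any fixed number, at least 2, of hidden layers.*

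*Under (S⁺) and (D), weakly learning $\mathcal P_k$ by formulae requires time $n^{\Omega(k)}$.*

The last bound is tight, since linear algebra learns $\mathcal P_k$ by degree-$k$ polynomials in time $n^{O(k)}$.

Theorem 1 follows from a statement about arbitrary hypothesis classes. We say that $f$ is a *vote of $J$ copies of $h$* if there are $\mathbb F_2$-affine maps $\alpha_1,\dots,\alpha_J$ and a threshold $\theta$ such that $f$ or its negation equals
$$z\mapsto\Big[\textstyle\sum_j h(\alpha_j(z))\ge\theta\Big].$$
A class $\mathcal H$ is *weaker than the determinant* if, for every $C$ and all sufficiently large $r$, $\det_r$ is not a vote of at most $r^C$ copies of any $h\in\mathcal H$ of size at most $r^C$.

**Theorem 2** *Let $\mathcal H$ be a class of hypotheses that can be evaluated in polynomial time and is weaker than the determinant. There is a constant $C_{\mathcal H}$ such that the following holds for all fixed $k\ge2$ and $c\ge1$. If $\mathcal P_k$ is weakly learnable by $\mathcal H$ in time $n^c$, then $k$-Block-SAT is solvable in randomized time $O(N^{C_{\mathcal H}c})$.*

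#### 1.2.3 Hardness for Learning Threshold Circuits

A stronger assumption about the determinant lets us assume only that $\mathsf{NP}$ has no subexponential algorithms.

**Theorem 3** *Assume that for every depth $\Delta$ there is $\gamma>0$ such that, for all large $r$, depth-$\Delta$ threshold circuits for $\det_r$ have size at least $2^{r^\gamma}$. Suppose that threshold circuits of each constant depth are weakly learnable in polynomial time by threshold circuits of some constant depth. Then $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{n^\epsilon})$ for every $\epsilon>0$.*

#### 1.2.4 Hardness for Automatizing Frege

In the correspondence of [ABFKP05], properly learning a class is paired with automatizing the proof system whose lines come from that class. Theorem 1 therefore suggests a theorem about Frege.

The *weak rank principle* $\mathrm{WRank}_r$ is the unsatisfiable system of equations $XY=I_{r^2}$ over $\mathbb F_2$, where $X$ is $r^2\times r$ and $Y$ is $r\times r^2$ (see [GGRT26]). Principles of linear algebra are long-standing candidates for being hard for Frege [BBP95]. The best known Frege proofs of the basic matrix identities have quasipolynomial size [HT15].

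**Theorem 4** *Assume (S), and assume that for every $C$ and all large $r$, $\mathrm{WRank}_r$ has no Frege refutation of size $r^C$. Then Frege is not automatizable in polynomial time.*

These theorems have limits. Each needs an unproved lower bound in addition to the hardness of satisfiability, and the assumptions are not known to follow from the cryptographic ones. Our targets are XORs of terms, and the method does not reach DNF formulae or intersections of halfspaces as targets. Since circuits can compute determinants, Theorem 2 says nothing about unrestricted circuit hypotheses.

### 1.3 Our Approach

#### 1.3.1 Witness Encryption against the Hypothesis

From $\Phi$ we build two distributions $D_0$ and $D_1$. A satisfying assignment gives a sparse polynomial that tells them apart. If there is no such assignment, no small formula tells them apart. This is a witness encryption scheme [GGSW13] secure against formulae. The use of secret sharing and witness encryption in reductions of this kind is due to [Hir22] and [HIR23].

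The scheme only has to withstand the hypothesis, and not the learner. The learner can solve linear systems. Every example contains fresh random matrices, however, so the elimination would have to take place inside the hypothesis.

Cryptography against formulae based on $\oplus\mathsf L\not\subseteq\mathsf{NC}^1$ was introduced in [DVV16], using the random self-reduction of [IK02]. It has been developed as far as attribute-based encryption [WPC21]. We use the fact that, against formulae, ordinary matrix multiplication can play the part of a multilinear map.

First we scramble read-once matrix programs so that equivalent programs become indistinguishable. This combines Kilian's randomization [Kil88] with padding in the style of function-hiding inner product encryption [BJK15]. Then we apply the punctured programming method [SW14] to one assignment at a time, as in [GLW14]. There are $q^k$ assignments. For fixed $k$ this is only a polynomial loss, which a superpolynomial lower bound can absorb.

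#### 1.3.2 Automatizability

For Theorem 4 we write equations asserting that $\Phi$ has a linear-algebraic refutation of small dimension. A satisfying assignment refutes these equations quickly, as in [AM20]. If $\Phi$ is unsatisfiable, the equations have a solution in large dimension, and a counterexample to the rank principle would compress that solution. The pigeonhole principle is used in the same way in [dRG+21] and [Art26].

## 2 Preliminaries

Throughout, $\mathbb F=\mathbb F_2$ and $k\ge2$. A tuple of matrices is identified with the string of its entries.

### 2.1 Learning Models

We use distribution-free PAC learning from random examples. An algorithm *weakly learns $\mathcal C$ by $\mathcal H$ in time $T$* if the following holds for every target in $\mathcal C$ and every distribution. The algorithm stops within $T$ steps, and with probability at least $2/3$ it outputs some $h\in\mathcal H$ with accuracy at least $1/2+1/T$. Time bounds need only hold for large $n$. Polynomial time means polynomial in $n$ and the size of the target. Learning is *proper* when $\mathcal H=\mathcal C$.

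The size of a hypothesis is its description length plus its number of inputs. Weights in threshold circuits and ReLU networks are written in binary, and a network outputs the sign of its last unit. At any fixed depth, these circuits and networks have equivalent formulae of polynomial size, as do $\mathsf{AC}^0[p]$ circuits.

### 2.2 Propositional Proof Complexity

We fix a Frege system whose connectives include $\wedge$ and $\oplus$, and we measure size in symbols. A system of polynomial equations over $\mathbb F$ is read as the conjunction of its equations. Frege is *automatizable* if some algorithm refutes every unsatisfiable formula in time polynomial in the size of the formula and of its shortest refutation.

We use two standard facts. Frege proofs remain valid when formulae are substituted for variables. Also, Frege proves the ring laws, so it can expand products and collect terms. Thus an identity $p=\sum_j p'_jp_j$ gives a derivation of $p=0$ from the equations $p_j=0$, of size polynomial in the length of the expanded identity.

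### 2.3 Block Formulae and Flows

**Proposition 5** *Suppose that $k$-Block-SAT is solvable in randomized time $O(N^c)$. Then so are $k$-Clique on $N$ vertices and $k$-Hitting Set with at most $N$ sets and $N$ elements. Moreover, formula satisfiability is solvable in randomized time $2^{c\nu/k}m^{O(1)}$. (The time to write down the instance is added in each case.)*

**Proof:** For Hitting Set with sets $S_j$, use $\bigwedge_j\bigvee_i[a_i\in S_j]$. For Clique, use $\bigwedge_{i<j}\bigvee_v([a_i=v]\wedge[a_j\text{ is adjacent to }v])$. For a Boolean formula, push the negations to the leaves and split the variables into $k$ blocks. Each literal becomes a test on one block, with $q=2^{\lceil\nu/k\rceil}$. □

A *flow* on $\Phi$ assigns to each node $v$ an element $g_v$ of a vector space over $\mathbb F$. For a gate $v$ with children $u$ and $u'$ we require
$$g_u=g_{u'}=g_v\ \text{ if $v$ is an OR},\qquad g_u+g_{u'}=g_v\ \text{ if $v$ is an AND}.$$
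The next lemma is the secret sharing scheme of [BL88].

**Lemma 6** *Let $a\in[q]^k$.*

1. *If $\Phi(a)=1$, there is a set $\Lambda$ of leaves, all true at $a$, such that every flow satisfies $\sum_{\ell\in\Lambda}g_\ell=g_{\rm root}$.*
2. *If $\Phi(a)=0$, there is an $\mathbb F$-valued flow that is 1 at the root and 0 at every leaf that is true at $a$.*

**Proof:** For the first part, descend from the root. Follow both children of an AND and one true child of an OR, and let $\Lambda$ be the set of leaves reached. The claim follows by induction.

For the second part, assign values from the root down, so that only false nodes receive 1. Both children of a false OR are false. An AND with value 1 gives 1 to a false child and 0 to the other child. A gate with value 0 gives 0 to both children. □

## 3 Indistinguishability from the Hardness of the Determinant

Fix an integer $\lambda\ge1$. We measure a function by how well it detects a random linear dependency in dimension $\lambda$.

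**Definition 7** *For $h:\mathbb F^n\to\{0,1\}$, let*
$$\rho_\lambda(h)=\sup_{t,\alpha}\ \big|\Pr[h(\alpha(E,Eu))=1]-\Pr[h(\alpha(E,y))=1]\big| .$$
*Here $E\in\mathbb F^{t\times\lambda}$, $u\in\mathbb F^\lambda$ and $y\in\mathbb F^t$ are uniform and independent, and $\alpha$ ranges over affine maps into $\mathbb F^n$.*

*For random strings $X$ and $Y$ of equal length, write $X\approx_\kappa Y$ if every $h$ satisfies*
$$|\Pr[h(X)=1]-\Pr[h(Y)=1]|\le\kappa\,\rho_\lambda(h).$$

**Proposition 8** *The relation $\approx_\kappa$ is symmetric and has the following properties.*

1. *If $X\approx_\kappa Y$ and $Y\approx_{\kappa'}Z$, then $X\approx_{\kappa+\kappa'}Z$.*
2. *If $X_\omega\approx_\kappa Y_\omega$ for every $\omega$, then the same holds when $\omega$ is chosen at random.*
3. *If $X\approx_\kappa Y$ and $\alpha$ is a random affine map independent of its input, then $\alpha(X)\approx_\kappa\alpha(Y)$. In particular, we may append independent data.*
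4. *If $E\in\mathbb F^{t\times\lambda}$, $Q\in\mathbb F^{\lambda\times j}$ and $U\in\mathbb F^{t\times j}$ are uniform and independent, then $(E,EQ)\approx_j(E,U)$.*

**Proof:** Parts 1 and 2 follow from the triangle inequality. Part 3 follows from part 2, since $\rho_\lambda(h\circ\alpha)\le\rho_\lambda(h)$ for each fixed affine $\alpha$.

For part 4, replace the columns of $EQ$ by uniform columns one at a time. At each step, every other column is either independent data or a linear function of $E$ determined by another column of $Q$. By part 3, each step costs 1. □

**Lemma 9** *Let $\lambda$ be sufficiently large, and let $r=\lfloor\lambda^{1/4}\rfloor$. If $\rho_\lambda(h)>\eta>0$, then $\det_r$ is a vote of $O(\lambda^2/\eta^2)$ copies of $h$.*

**Proof:** Let bits $z_{ij}$, for $0\le i<j\le\lambda+1$, describe an acyclic graph. Let $p_i$ be the parity of the number of paths from $i$ to $\lambda+1$, so that $p_{\lambda+1}=1$.

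Mahajan and Vinay [MV97] construct an acyclic graph with $O(r^3)$ vertices whose edges are labelled by affine forms in the matrix entries. The sum, over all source-to-sink paths, of the product of the labels is the determinant. Thus $\det_r$ is obtained from $p_0(z)$ by an affine substitution, and it suffices to express $p_0$ as a vote.

Define a matrix $Z$ with rows $0,\dots,\lambda$ and columns $1,\dots,\lambda+1$. Its $(i,j)$ entry is $z_{ij}$ if $i<j$, is 1 if $i=j$, and is 0 if $i>j$. Write $Z=(Z'\mid z')$, where $z'$ is the last column. Rows $1,\dots,\lambda$ of $Z'$ form an invertible triangular matrix.

The vector $p=(p_1,\dots,p_{\lambda+1})^{\mathsf T}$ satisfies $Zp=(p_0,0,\dots,0)^{\mathsf T}$. It therefore spans the kernel of rows $1,\dots,\lambda$ of $Z$. Hence $Z$ is invertible exactly when $p_0=1$.

Choose $t$ and $\alpha$ for which the difference in Definition 7 exceeds $\eta$. For uniform $G\in\mathbb F^{t\times(\lambda+1)}$ and $u\in\mathbb F^\lambda$, consider the pair
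$$(GZ',\ Gz'+GZ'u).$$
If $p_0=1$, then $GZ$ is uniform, and so is the pair. If $p_0=0$, then $z'=Z'u_0$ for some $u_0$. The pair then equals $(E,E(u_0+u))$, where $E=GZ'$ is uniform. These are exactly the two distributions in Definition 7. For fixed $G$ and $u$, the pair is an affine function of $z$.

Take $J=\lceil2(\lambda+2)^2/\eta^2\rceil$ independent choices of $(G,u)$, and apply $h\circ\alpha$ to each resulting pair. For a fixed $z$, Hoeffding's inequality shows that the average deviates from its mean by $\eta/2$ or more with probability at most $2e^{-(\lambda+2)^2}$. There are only $2^{\binom{\lambda+2}{2}}$ inputs $z$, so some choice works for all of them. Place the threshold midway between the two means. □

## 4 Scrambling Matrix Programs

### 4.1 The Encoding

A *program* $P$ of width $w$ consists of matrices $M_{i,\sigma}$ for $i\in[k]$ and $\sigma\in[q]$. The matrices of layer 1 are $1\times w$, those of layer $k$ are $w\times1$, and all others are $w\times w$. The program computes
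$$P(a)=M_{1,a_1}M_{2,a_2}\cdots M_{k,a_k}\in\mathbb F .$$

The *direct sum* $P\oplus P'$ places the first layers side by side, makes the middle layers block diagonal, and stacks the last layers. It computes $P+P'$, and the widths add. We increase the width of a program by taking its direct sum with a program whose matrices are all zero.

**Definition 10** *Fix $w$ and put $d=2w+2\lambda$. The random program $\mathrm{Enc}(P)$ is obtained as follows. First increase the width of $P$ to $2w$. Then form the matrices*
$$\bar M_{i,\sigma}=\begin{pmatrix}M_{i,\sigma}&*&0\\ 0&*&0\\ *&*&*\end{pmatrix},$$
*with blocks of sizes $2w,\lambda,\lambda$, where all starred entries are uniform and independent. Keep only the first block row when $i=1$, and only the first block column when $i=k$. Finally, choose $R_1,\dots,R_{k-1}$ uniformly and independently from $GL_d(\mathbb F)$, set $R_0=R_k=1$, and output the matrices $R_{i-1}^{-1}\bar M_{i,\sigma}R_i$.*

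For fixed random choices, $\mathrm{Enc}(P)$ is an affine function of the entries of $P$.

**Lemma 11** *$\mathrm{Enc}(P)$ always computes the same function as $P$.*

**Proof:** The matrices $R_i$ cancel. By induction, for $i<k$ we have
$$\bar M_{1,a_1}\cdots\bar M_{i,a_i}=(M_{1,a_1}\cdots M_{i,a_i},\ *,\ 0).$$
The last layer is a column with blocks $M_{k,a_k}$, $0$ and $*$. The full product is therefore $P(a)$. □

### 4.2 Equivalent Programs

A *move* changes one layer of a program while preserving all products of that layer with one chosen neighbouring layer.

**Lemma 12** *If programs $P$ and $P'$ of width $2w$ differ by a move, then $\mathrm{Enc}(P)\approx_{4w}\mathrm{Enc}(P')$.*

**Proof:** Definition 10 is unchanged if we reverse the layers, transpose the matrices, and exchange the second and third blocks. We may therefore assume that the move changes layer $i<k$ and preserves its products with layer $i+1$. Let
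$$K=\{x\in\mathbb F^{2w}:\ xM_{i+1,\sigma}=0\text{ for all }\sigma\}.$$
Every row of $M_{i,\sigma}-M'_{i,\sigma}$ lies in $K$. Let the $j\le2w$ rows of $K_0$ be a basis of $K$. Choose $Q_0\in\mathbb F^{\lambda\times j}$ uniformly, put $Q=Q_0K_0$, and let
$$T=T^{-1}=\begin{pmatrix}I&0&0\\ Q&I&0\\ 0&0&I\end{pmatrix}.$$
Replacing $R_i$ by $TR_i$ does not change the distribution of $\mathrm{Enc}(P)$. Its effect is to replace $\bar M_{i,\sigma}$ by $\bar M_{i,\sigma}T$, and $\bar M_{i+1,\sigma}$ by $T\bar M_{i+1,\sigma}$.

In layer $i+1$, this adds $Q$ times the first block row to the second. Since $QM_{i+1,\sigma}=0$, only the uniform central block is affected (and nothing is, if $i+1=k$). So layer $i+1$ has its original distribution for every value of $Q$.

In layer $i$, let $A_\sigma$ and $B_\sigma$ be the starred blocks in the first two block rows. Then
$$\bar M_{i,\sigma}T=\begin{pmatrix}M_{i,\sigma}+A_\sigma Q_0K_0&A_\sigma&0\\ B_\sigma Q_0K_0&B_\sigma&0\\ *&*&*\end{pmatrix},$$
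where the third block row is still uniform and independent of everything else. For $i=1$ only the first block row is present.

Stack all the $A_\sigma$ and $B_\sigma$ into a uniform matrix $E$ with $\lambda$ columns. We have shown that $\mathrm{Enc}(P)$ is distributed as an independent random affine map applied to $(E,EQ_0)$. By Proposition 8, we may replace $EQ_0$ by a uniform matrix at cost $j$.

After this replacement, $M_{i,\sigma}$ appears only in the sum $M_{i,\sigma}+U_\sigma K_0$, where $U_\sigma$ is uniform and is used nowhere else. That sum has the same distribution for $P$ and for $P'$. The total cost is $2j\le4w$. □

**Lemma 13** *If programs $P$ and $P'$ of width at most $w$ compute the same function, then $\mathrm{Enc}(P)\approx_{32kw}\mathrm{Enc}(P')$.*

**Proof:** We may assume that both widths equal $w$. We connect $P\oplus0$ to $0\oplus P'$ by fewer than $4k$ moves. The same argument connects $P'\oplus0$ to $0\oplus P'$, so Lemma 12 gives the stated bound.

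For $j\ge2$, let $L_{j,\sigma}$ be the matrices in layer $j$ of $P\oplus P'$. Start from $P\oplus0$. For $j=k,k-1,\dots,2$, replace layer $j$ by the matrices $L_{j,\sigma}$. Each replacement is a move, because at that time the last $w$ columns of layer $j-1$ are zero.

For $1\le j<k$, let $O_j$ be the span of all column vectors $L_{j+1,a_{j+1}}\cdots L_{k,a_k}$. Let $\Pi_j$ be a projection with image $O_j$. For $j=k-1,\dots,2$, replace $L_{j,\sigma}$ by $L_{j,\sigma}\Pi_j$. When we treat layer $j$, the columns of the current layer $j+1$ lie in $O_j$, so this is a move. Afterwards the columns of layer $j$ lie in $O_{j-1}$, as the next step requires.

We have made $2k-3$ moves, and the columns of layer 2 now lie in $O_1$. Starting from $0\oplus P'$, the same procedure reaches the same layers $2,\dots,k$. The two resulting programs differ only in their first layers, which are $(M_{1,\sigma},0)$ and $(0,M'_{1,\sigma})$. Since $P$ and $P'$ compute the same function, these row vectors agree on a spanning set of $O_1$. One further move therefore connects the two programs. □

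### 4.3 Changing One Value of a Random Program

A random program behaves like a puncturable version of the tree construction of [GGM86]. Let $\delta_{a^*}$ be the indicator function of $a^*\in[q]^k$.

**Lemma 14** *Fix $a^*$, and let $Z$ be a uniformly random program of width $\lambda$. There are programs $Z^0$ and $Z^1$ of width $\lambda+1$, determined by $Z$, such that $Z^e$ computes $Z+e\,\delta_{a^*}$ and $Z^0\approx_{2k}Z^1$.*

**Proof:** Let $S_{j,\sigma}$ be the matrices of $Z$. Set $v_0=1$, and define
$$u_{j,\sigma}=v_{j-1}S_{j,\sigma},\qquad v_j=u_{j,a^*_j}.\tag{1}$$
Thus $v_k=Z(a^*)$. The *key* consists of the matrices $S_{j,\sigma}$ with $j\ge2$, the vectors $u_{j,\sigma}$ with $\sigma\ne a^*_j$, and the bit $v_k$.

The program $Z^e$ uses its extra coordinate to record that the input has agreed with $a^*$ so far. Its matrices in layer $j<k$ are
$$\begin{pmatrix}1&0\\0&S_{j,\sigma}\end{pmatrix}\text{ if }\sigma=a_j^*,\qquad\begin{pmatrix}0&u_{j,\sigma}\\0&S_{j,\sigma}\end{pmatrix}\text{ otherwise},$$
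with only the top row kept when $j=1$. In layer $k$, the column for $\sigma$ is $S_{k,\sigma}$ with one entry added on top. That entry is $v_k+e$ if $\sigma=a_k^*$, and $u_{k,\sigma}$ otherwise. This program computes $Z+e\,\delta_{a^*}$, and it is an affine function of the key.

Let $H_i$ be the distribution of the key when all $u_{j,\sigma}$ with $j\le i$ are chosen uniformly and independently, and the later ones are computed by (1). The true distribution is $H_1$.

We claim that $H_{i-1}\approx_1H_i$ for $2\le i\le k$. In $H_{i-1}$, the vector $v_{i-1}\in\mathbb F^\lambda$ is uniform. It is not part of the key, and it is used only to compute the vectors $u_{i,\sigma}$. Let $E$ have as its rows all the columns of all the matrices $S_{i,\sigma}$. The entries of the vectors $u_{i,\sigma}$ form $Ev_{i-1}^{\mathsf T}$ in $H_{i-1}$, and they are uniform in $H_i$. Once the matrices of the later layers are fixed, all later vectors are linear functions of $v_i$. The claim follows from Proposition 8.

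Under $H_k$, the bit $v_k$ is uniform and independent of the rest of the key. So $Z^0$ and $Z^1$ then have the same distribution. The total cost is $2(k-1)$. □

## 5 Hardness of Learning Sparse Polynomials

### 5.1 The Distribution

Let $\Phi$ be a $k$-block formula with $m$ leaves. Order the children of each AND gate so that the first child has at least as many leaves as the second. Set
$$w=(\lambda+1)(\lfloor\log_2m\rfloor+1),\qquad d=2w+2\lambda .$$

**Definition 15** *Let $\beta$ be a program of width at most 2. A sample from $D[\beta]$ is drawn as follows.*

1. *For each AND gate $v$, choose an independent uniformly random program $Z_v$ of width $\lambda$.*
2. *Assign a program $F_v$ to each node, starting with $F_{\rm root}=\beta$. An OR gate passes its program to both children. An AND gate $v$ passes $Z_v$ to its first child and $F_v\oplus Z_v$ to its second.*
3. *For each leaf $\ell$, obtain $P_\ell$ from $F_\ell$ by setting to zero the matrices of layer $i(\ell)$ for all $\sigma\notin A_\ell$.*
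4. *Output independent encodings $\mathrm{Enc}(P_\ell)$, one for each leaf.*

*For $b\in\mathbb F$, let $D_b$ be $D[\beta]$ for a fixed program $\beta$ of width 1 that computes the constant $b$. A labelled example is a pair $(x,b)$, where $b$ is uniform and $x$ is drawn from $D_b$.*

The functions computed by the programs $F_v$ form a flow, and
$$P_\ell(a)=[a_{i(\ell)}\in A_\ell]\cdot F_\ell(a).$$

A path from the root enters the second child of an AND gate at most $\log_2m$ times. Hence each $F_\ell$ is a direct sum of at most $\lfloor\log_2m\rfloor+1$ programs. Its width is at most $w$, and this remains true if each $Z_v$ is replaced by a program of width $\lambda+1$.

An example has at most $mkqd^2$ bits. It can be sampled in expected time polynomial in $m$, $k$, $q$ and $\lambda$.

### 5.2 The Case of a Satisfiable Formula

**Lemma 16** *If $\Phi$ is satisfiable, there is a polynomial of degree at most $k$, with at most $md^{k-1}$ monomials, that equals $b$ on the whole support of $D_b$ for both values of $b$.*

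**Proof:** Let $\Phi(a)=1$, and take $\Lambda$ from Lemma 6. View an example $x$ as a family of matrices $x^\ell_{i,\sigma}$, and define
$$f_a(x)=\sum_{\ell\in\Lambda}x^\ell_{1,a_1}x^\ell_{2,a_2}\cdots x^\ell_{k,a_k}.\tag{2}$$
Each product expands into $d^{k-1}$ monomials of degree $k$. By Lemmas 11 and 6,
$$f_a(x)=\sum_{\ell\in\Lambda}P_\ell(a)=\sum_{\ell\in\Lambda}F_\ell(a)=b.\qquad\square$$

### 5.3 The Case of an Unsatisfiable Formula

**Theorem 17** *If $\Phi$ is unsatisfiable, then $D_0\approx_\kappa D_1$ for $\kappa=66\,kmw\,q^k$.*

**Proof:** For $0\le t\le q^k$, let $\beta_t$ compute the indicator of the first $t$ elements of $[q]^k$ in lexicographic order. Width 2 suffices: one coordinate records "equal so far" and the other records "already smaller". For $t=0$ and $t=q^k$, use the programs that define $D_0$ and $D_1$. It is enough to prove that
$$D[\beta_{t-1}]\approx_{66kmw}D[\beta_t].$$

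Let $a^*$ be the $t$-th element, so that $\beta_t=\beta_{t-1}+\delta_{a^*}$ as functions. Since $\Phi(a^*)=0$, Lemma 6 gives a flow $\varphi$ that is 1 at the root and 0 at each leaf that is true at $a^*$. For an AND gate $v$, let $e_v$ be the value of $\varphi$ at its first child. Apply Lemma 14 to every $Z_v$ at the point $a^*$. Starting from $D[\beta_{t-1}]$, we make three changes.

*First, replace every $Z_v$ by $Z_v^0$.* For each fixed choice of the programs $Z_v$, every leaf program computes the same function as before. Applying Lemma 13 one leaf at a time, the cost is at most $32kwm$.

*Second, replace every $Z_v^0$ by $Z_v^{e_v}$.* Do this one gate at a time. When all other random choices are fixed, the example is an affine function of the program used at that gate. By Lemma 14, the cost is at most $2km$.

*Third, replace $\beta_{t-1}$ by $\beta_t$, and every $Z_v^{e_v}$ by $Z_v$.* This yields $D[\beta_t]$. Fix the programs $Z_v$. A flow is determined by its values at the root and at the first children of the AND gates. At these nodes, the flows before and after the change differ by $\varphi\cdot\delta_{a^*}$, so they differ by $\varphi\cdot\delta_{a^*}$ everywhere. The function computed by $P_\ell$ therefore changes by
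$$[a^*_{i(\ell)}\in A_\ell]\cdot\varphi_\ell\cdot\delta_{a^*}=0 .$$
Lemma 13 applies again, at cost at most $32kwm$.

The three costs sum to at most $66kmw$. □

### 5.4 From a Learner to a Satisfiability Algorithm

Given a weak learner with time bound $T$, we test $\Phi$ as follows. Run the learner for $T$ steps on the labelled examples of Definition 15, and reject if it does not output a hypothesis. Otherwise, use $O(T^2)$ fresh examples to estimate the accuracy of its hypothesis to within $1/(4T)$, with confidence $0.99$. Accept if the estimate is at least $1/2+3/(4T)$.

**Lemma 18** *If $\Phi(a)=1$ and the learner's guarantee applies to $f_a$, then the test accepts with probability at least $0.65$. If $\Phi$ is unsatisfiable and $\lambda$ is sufficiently large, then one of the following holds.*

1. *The test accepts with probability at most $0.01$.*
2. *For $r=\lfloor\lambda^{1/4}\rfloor$, $\det_r$ is a vote of $O(\lambda^2T^2\kappa^2)$ copies of a hypothesis of description length at most $T$.*

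**Proof:** In the satisfiable case, Lemma 16 shows that the examples are labelled by $f_a$. With probability at least $2/3$ the hypothesis has accuracy at least $1/2+1/T$, and then the test accepts with probability at least $0.99$.

In the unsatisfiable case, suppose that the first alternative fails. Then the learner can output some $h$ with accuracy at least $1/2+1/(2T)$. This means that $\Pr_{D_1}[h=1]-\Pr_{D_0}[h=1]\ge1/T$. Theorem 17 gives $\rho_\lambda(h)\ge1/(T\kappa)$, and Lemma 9 applies with $\eta=1/(2T\kappa)$. □

The test runs in bounded expected time. Truncating and repeating it gives a worst-case time bound and error at most $1/3$.

**Proof:** (of Theorem 2) Fix $k$ and $c$, and set $\lambda=\lceil N^{1/(2k)}\rceil$. Then $d=O(N^{1/(2k)}\log N)$, so $d^k\le N$ for large $N$. The examples have at most $kN^3$ bits, and we pad them with zeros to length $n=N^4$. The polynomial $f_a$ has at most $N^2$ monomials, so it belongs to $\mathcal P_k$.

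Run the test with $T=n^c$. It takes time $O(N^{C_{\mathcal H}c})$, where $C_{\mathcal H}$ depends only on the time needed to evaluate hypotheses.

Both $\kappa$ and $T+n$ are $N^{O(k+c)}$, and $N=r^{O(k)}$. So the second alternative of Lemma 18 would make $\det_r$ a vote of at most $r^C$ copies of a hypothesis of size at most $r^C$, for a constant $C=C(k,c)$. This is impossible for large $r$. The test is therefore correct whenever $N$ exceeds a constant depending on $k$, $c$ and $\mathcal H$. Smaller instances are solved by exhaustive search. □

**Proof:** (of Theorem 1) Parity and threshold functions have formulae of polynomial size. Hence a vote of polynomially many copies of a polynomial-size formula has a polynomial-size formula. Under (D), it follows that formulae are weaker than the determinant. So is each fixed-depth class in the theorem, because its members have equivalent formulae of polynomial size.

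A polynomial-time learner for sparse polynomials learns every $\mathcal P_k$ in time $n^c$, with $c$ independent of $k$. By Theorem 2, this contradicts (S).

A sparse polynomial has a formula of size $O(n^3)$. It also has a depth-3 threshold circuit of polynomial size, and a ReLU network of polynomial size with two hidden layers. In both, the first layer computes the monomials and the remaining layers compute the parity of their sum. A proper learner for any of the listed classes would therefore learn sparse polynomials in polynomial time.

Finally, suppose that $\mathcal P_k$ is weakly learnable by formulae in time $n^c$. Theorem 2 and Proposition 5 solve formula satisfiability in time $2^{O(c\nu/k)}m^{O(1)}$, with an absolute constant in the first exponent. Under (S⁺), this forces $c=\Omega(k)$. □

**Proof:** (of Theorem 3) Fix $0<\epsilon<1$ and an integer $j>1/\epsilon$. View a 3-CNF formula on $\nu$ variables as a block formula with $k=\nu$, $q=2$ and $m=O(\nu^3)$. Set $\lambda=\nu^C$ for an integer $C$ to be chosen below. Then $d=\nu^{O(1)}$.

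Evaluate each product in (2) in $j$ rounds, multiplying groups of at most $\lceil\nu^{1/j}\rceil$ matrices in each round. Every entry computed in a round is a parity of at most $d^{\lceil\nu^{1/j}\rceil}$ conjunctions. Thus $f_a$ has a threshold circuit of depth at most $3j+2$ and size $2^{O(\nu^{1/j}\log\nu)}$.

The depth does not depend on $C$. Take the learner for this depth, and let $\Delta$ be the depth of its hypotheses. Both its time bound $T$ and the running time of the test are $2^{o(\nu^\epsilon)}$.

Here $\kappa=2^{\nu}\nu^{O(1)}$. Parity has polynomial-size threshold circuits of depth 2. So the second alternative of Lemma 18 would give a threshold circuit for $\det_r$ of depth $\Delta+3$ and size $2^{O(\nu)}$, where $r=\lfloor\nu^{C/4}\rfloor$.

Let $\gamma$ be the constant assumed for depth $\Delta+3$, and choose $C>4/\gamma$. Then no such circuit exists for large $\nu$, and the test decides 3-SAT in randomized time $O(2^{\nu^\epsilon})$. Since $\epsilon$ was arbitrary, the theorem follows. □

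## 6 Hardness of Automatizing Frege

### 6.1 The Equations

**Definition 19** *The system $\Psi(\Phi,\lambda)$ has the following unknowns over $\mathbb F$:*

- *a row vector $e$, and a row vector $g_v$ for each node $v$, all of length $\lambda$;*
- *a column vector $\tau$ of length $\lambda$;*
- *$\lambda\times\lambda$ matrices $M_{i,\sigma}$ for $i\in[k]$ and $\sigma\in[q]$, and $B_\ell$ for each leaf $\ell$.*

*Its equations state that the vectors $g_v$ form a flow with $g_{\rm root}=e$, and that*
$$eM_{i,\sigma}=e,\qquad e\tau=1,\qquad g_\ell B_\ell=0,$$
$$B_\ell M_{i,\sigma}=M_{i,\sigma}B_\ell\quad\text{for }i\ne i(\ell),\qquad B_\ell M_{i(\ell),\sigma}=M_{i(\ell),\sigma}\quad\text{for }\sigma\in A_\ell .$$

Fix $k$, and again set $\lambda=\lceil N^{1/(2k)}\rceil$. For large $N$ the system has size $N^{O(1)}$, with an exponent independent of $k$.

### 6.2 The Case of a Satisfiable Formula

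**Lemma 20** *There is an absolute constant $c_0$ with the following property. If $\Phi$ is satisfiable and $N$ is large in terms of $k$, then $\Psi(\Phi,\lambda)$ has a Frege refutation of size $N^{c_0}$.*

**Proof:** Let $\Phi(a)=1$, take $\Lambda$ from Lemma 6, and put $W=M_{1,a_1}\cdots M_{k,a_k}\tau$.

Let $\ell\in\Lambda$. The equations let us move $B_\ell$ past the first $i(\ell)-1$ factors of $W$ and absorb it into the next factor. Hence $g_\ell W=g_\ell B_\ell W=0$. Summing over $\Lambda$ and using the flow equations gives $eW=0$. On the other hand, $eW=e\tau=1$.

This calculation has $O(km)$ steps. Each step multiplies one vector or matrix equation by at most $k+3$ unknown vectors and matrices. It therefore expresses 1 as a combination of the equations, with $O(km\lambda^{k+4})$ monomials after expansion. Since $\lambda^{k+4}=O(N^2)$ for fixed $k$, the lemma follows from Section 2.2. □

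### 6.3 The Case of an Unsatisfiable Formula

**Lemma 21** *If $\Phi$ is unsatisfiable and $\Psi(\Phi,\lambda)$ has a Frege refutation of size $s$, then $\mathrm{WRank}_\lambda$ has a Frege refutation of size $(s\lambda)^{O(1)}$. The exponent depends only on $k$.*

**Proof:** We first solve $\Psi(\Phi,q^k)$. Identify row vectors with functions $[q]^k\to\mathbb F$, and make the following choices.

- Let $e$ be the constant function 1, and let $\tau$ evaluate a function at some fixed point.
- Let $M_{i,\sigma}$ set the $i$-th argument of a function to $\sigma$.
- Let $B_\ell$ multiply a function by the test at $\ell$.
- For each $a$, let the values $g_v(a)$ be the flow from the second part of Lemma 6.

All the equations hold. Padding with zeros gives a solution in dimension $t=\lambda^C\ge q^k$, where $C=2k^2$.

Now let $X$ and $Y$ be the matrices of variables in $\mathrm{WRank}_\lambda$. Put $X_1=Y_1=I_\lambda$, and define
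$$X_{j+1}=(X_j\otimes I_\lambda)X,\qquad Y_{j+1}=Y(Y_j\otimes I_\lambda).$$
Then $X_C$ is $t\times\lambda$ and $Y_C$ is $\lambda\times t$. The equation $XY=I$ gives $X_{j+1}Y_{j+1}=(X_jY_j)\otimes I_\lambda$, and hence $X_CY_C=I_t$.

We compress the solution of dimension $t$. Send each row vector $g$ to $gX_C$, each matrix $A$ to $Y_CAX_C$, and the column $\tau$ to $Y_C\tau$. These maps are linear, and modulo $X_CY_C=I_t$ they preserve products. Substitute the resulting polynomials for the unknowns in the given refutation of $\Psi(\Phi,\lambda)$.

Each substituted equation is a combination of the entries of $XY-I$, with multipliers whose degree is bounded in terms of $k$. There are only $2\lambda^3$ variables, so each such equation has a Frege derivation from $\mathrm{WRank}_\lambda$ of size $\lambda^{O(1)}$. The number of equations is $N^{O(1)}=\lambda^{O(k)}$. These derivations, followed by the substituted refutation, refute $\mathrm{WRank}_\lambda$. □

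**Proof:** (of Theorem 4) Suppose that Frege is automatizable. By Lemma 20 there is a constant $c$, independent of $k$, such that the algorithm refutes $\Psi(\Phi,\lambda)$ within $N^c$ steps whenever $\Phi$ is satisfiable and $N$ is large. Run it for this long, and accept exactly when it produces a valid refutation.

If an unsatisfiable $\Phi$ were accepted, Lemma 21 would give a refutation of $\mathrm{WRank}_\lambda$ of size $\lambda^{C'}$, for a constant $C'=C'(k,c)$. By assumption, this does not happen for large $N$. So for every fixed $k$ we decide $k$-Block-SAT in polynomial time, with an exponent independent of $k$. This contradicts (S). □
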